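# Sharp Limits of Partial Integral Stability Tests for a Transport Equation with Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Partial Integral (PI) inequalities give a convex stability test for PDEs with constant delay. We determine the reach of this test, and of its extensions to longer memory and higher derivatives, on a family of scalar transport equations with a delayed term $b(x)u(t-\tau,x)$. These equations decay at a rate $a>0$ that depends on neither the delay nor the size of $b$. We define the order of a PI functional as its number of extra delay intervals plus its number of derivatives, and we identify a threshold $a_n>0$ for each order $n$. If $a>a_n$, then for every delay a functional of order $n$ with polynomial kernels proves stability. If $a<a_n$ and the delay is irrational or sufficiently small, no functional of order $n$ with smooth kernels does. For the original test, which has order zero, the lower bound holds for all delays and all kernels. Thus no fixed order is complete, whatever the polynomial degree. Finally, we show that $a_n\sim\|b\|_{L_1}(\|b\|_{L_1}/8)^n/n!$ as $n\to\infty$, and that for fixed $a$ and large $b$ the order needed on an interval of delays is asymptotic to $\|b\|_{L_1}/\pi$.

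## I. INTRODUCTION

We study the limits of Lyapunov methods for Partial Differential Equations (PDEs) with delay. The state of such a system consists of the current profile $u(t,x)$ and its history $\phi(t,s,x)=u(t-s\tau,x)$, $s\in[0,1]$. A simple example is a transport loop with recycle and a delayed reaction,

$$
\begin{aligned}
u_t(t,x)&=-u_x(t,x)+b(x)u(t-\tau,x),\qquad x\in[0,1],\\
u(t,0)&=e^{-a}u(t,1).
\end{aligned}\tag{1}
$$

Stability of such systems is commonly proved with a quadratic Lyapunov–Krasovskii Functional (LKF), as in the operator inequalities of Fridman and Orlov [2]. Jagt and Peet [1] automated the search for an LKF. They rewrite the delayed PDE as a Partial Integral Equation (PIE) $\mathcal Tw_t=\mathcal Aw$, with $w=(u_{xx},\phi_{sxx})$ and $\mathcal Tw=(u,\phi)$. They then seek a Partial Integral (PI) operator $\mathcal P$ that solves the Linear PI Inequality (LPI)

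$$
\mathcal P\succeq\epsilon^2I,\qquad \mathcal A^*\mathcal P\mathcal T+\mathcal T^*\mathcal P\mathcal A\preceq-2\alpha\,\mathcal T^*\mathcal P\mathcal T.\tag{2}
$$

In computations $\mathcal P$ has polynomial kernels, and the degree is raised to reduce conservatism. Later work treats more spatial variables [3] and weaker Lyapunov conditions [4]. The latter allow functionals that are not coercive, or that contain derivatives of the state.

For ordinary differential equations with delay, polynomial functionals of high enough degree always suffice [5], [6]. Another way to gain accuracy is to lengthen the memory of the functional. Bliman [7] showed that stacking $u(t),\dots,u(t-n\tau)$ gives conditions for strong delay-independent stability that become exact for large $n$. On the negative side, Bastin and Coron [8] characterized when a weighted $L_2$ norm can serve as a Lyapunov function for a $2\times2$ hyperbolic system without delay. Their obstruction does not address integral kernels, memory or derivatives. We know of no lower bound that covers all three.

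In this paper we prove such a bound for (1), together with a matching construction. We take $b$ of zero mean, so that the effect of the delayed term cancels over each passage through the loop. At high frequency, however, a PI functional can only compare values at the same point $x$. It sees the cancellation only through a finite stretch of the local history, and we compute how long that stretch must be.

The lower bound glues together growing solutions that cannot be told apart on a short time window. In spirit it resembles the use of locally consistent pseudo-solutions in lower bounds for sum-of-squares proofs [9].

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the norm of $L_2[0,1]$, and $\|(u,\phi)\|_{\rm Z}^2=\|u\|^2+\int_0^1\|\phi(s)\|^2ds$. For $\mu\in\mathbb N^2$, let $\partial^\mu=\partial_t^{\mu_1}\partial_x^{\mu_2}$. Inner products are conjugate-linear in the first argument. The mean of a function of $\theta\in[0,2\pi]$ is $\operatorname{av}(f)$, and on the unit circle we write $z=e^{i\theta}$.

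Let $\mathcal C_n$ be the space of real cosine polynomials of degree at most $n$. By the Fejér–Riesz theorem, every positive $p\in\mathcal C_n$ equals $|h(e^{i\theta})|^2$ for a unique real polynomial $h$ of degree at most $n$ with $h(0)>0$ and no zeros in the closed unit disc. We call $h$ the *spectral factor* of $p$.

### B. Objectives and Approach

Throughout, $a,\beta,\tau>0$, and the coefficient in (1) is

$$
b=B',\qquad B(x)=\beta\big(16x^2(1-x)^2-\tfrac12\big).
$$

We extend $b$ and $B$ with period one. On $[0,1]$, $B$ rises from $-\beta/2$ to $\beta/2$ and then returns, so $\|b\|_{L_1}=2\beta$.

**Definition 1 (Regular Solution).** A regular solution on $[0,T]$ is a real function $u\in C^\infty([-\tau,T];L_\infty[0,1])$ such that, for $t\in[0,T]$, $u(t)$ is Lipschitz and (1) holds.

Since $u_x=-u_t+bu(t-\tau)$, induction gives

$$
u\in C^\infty\big([(d-1)\tau,T];W^{d,\infty}[0,1]\big),\qquad d\ge0.\tag{3}
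$$

**Definition 2 (PI Functional).** Let $N,d\geq0$. A PI functional of *order* $n=N+d$ is a finite sum $V(t)$ of terms

$$
\int_\Sigma\!\int_\Xi K(s,s',x,x')\,\partial^\mu u\big(t-(j+s)\tau,x\big)\,\partial^{\mu'}u\big(t-(j'+s')\tau,x'\big),\tag{4}
$$

with integers $0\le j,j'\le N$ and $|\mu|+|\mu'|\le d$. Here:

- $(x,x')$ ranges over $\Xi$, which is the diagonal of $[0,1]^2$ or one of the two triangles that it bounds;
- $(s,s')$ ranges over $\Sigma$, which is one of these three sets, an edge $\{s=0\}$ or $\{s'=0\}$, or the point $(0,0)$;
- $K$ is real and $C^\infty$ on the closure of $\Sigma\times\Xi$. If $d=0$, $K$ may be any real integrable function.

By (3), $V(t)$ is defined and smooth for $t\ge n\tau$ along every regular solution.

**Definition 3 (Certificate).** A PI functional of order $n$ is a certificate if there is $\epsilon>0$ such that, for every $T$, every regular solution on $[0,T]$ and all $t\in[n\tau,T]$,

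$$
V\ge0,\qquad \dot V\le0,\qquad V-\dot V\ge\epsilon\|u(t)\|^2.\tag{5}
$$

This requirement is deliberately weak. It allows either coercivity or strict dissipation, and it is imposed only along true solutions. Section VII shows that it covers the tests of [1] and, for polynomial kernels, those of [4].

**Definition 4 (Threshold).** A number $a>0$ is *$n$-admissible* if there is a nonzero map $p:\mathbb R\to\mathcal C_n$ such that

$$
p(x+1)=e^{-2a}p(x),\qquad q(x,\theta):=p(x,\theta)e^{2B(x)\cos\theta}\ \text{ is nonincreasing in }x.\tag{6}
$$

We let $a_n=a_n(\beta)$ be the infimum of these numbers.

Clearly $a_n$ is nonincreasing in $n$. Also, (6) implies

$$
0\le e^{-2a}q(x,\theta)\le q(x',\theta)\le q(x,\theta)\qquad\text{for }x\le x'\le x+1.\tag{7}
$$

Our main results are the following.

**Theorem 5.** *Let $n\ge0$.*

1. *If $a>a_n$, then for every $\tau>0$ there is a certificate of order $n$ with $d=0$ and polynomial kernels. It satisfies $V\ge\epsilon\|(u,\phi)\|_{\rm Z}^2$ and $\dot V\le-2\alpha V$ for some $\epsilon,\alpha>0$.*
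2. *If $a<a_n$, there is $\tau_0=\tau_0(a,\beta,n)>0$ such that no certificate of order $n$ exists when $\tau$ is irrational or $\tau<\tau_0$. If $n=0$, none exists for any $\tau>0$.*

**Theorem 6.** *We have $a_0=2\beta$, and $a_n>0$ for all $n$. Moreover:*

1. *For fixed $\beta$ and $n\to\infty$,*
$$a_n=\big(1+O(1/n)\big)A_n,\qquad A_n:=2\beta\,\frac{(\beta/4)^n}{n!}.$$
2. *For all $n$, $\beta$ and $\rho\in(0,1)$,*
$$\rho\beta\le\frac{\pi n}{2}+\frac{2a_n}{\pi}\operatorname{artanh}\rho.\tag{8}$$
3. *For each $c>2/\pi$ there are $\delta>0$ and $n_0$ such that $a_n(\beta)\le e^{-\delta n}$ whenever $n\ge\max(c\beta,n_0)$.*

**Corollary 7.** *Fix a nonempty open interval of delays. Let $n^*$ be the least order at which every delay in the interval has a certificate. Then*

$$
n^*\sim\frac{\|b\|_{L_1}}{\pi}\quad(a\text{ fixed},\ \beta\to\infty),\qquad
n^*\sim\frac{\log(1/a)}{\log\log(1/a)}\quad(\beta\text{ fixed},\ a\to0).
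$$

*Proof.* The interval contains an irrational number, so Theorem 5 gives $\min\{n:a_n\le a\}\le n^*\le\min\{n:a_n<a\}$. The first limit follows from (8) with $\rho=1-1/\beta$ and from Theorem 6.3. The second follows from Theorem 6.1 and Stirling's formula. ∎

We proceed in four steps.

1. In Section III, we show that (1) always decays at rate $a$.
2. In Section IV, we construct a certificate above the threshold.
3. In Section V, we rule out certificates below the threshold.
4. In Section VI, we estimate the threshold.

## III. Stability of the Delayed Transport Equation

We first check that the system is stable, and that it has a coercive quadratic LKF on the usual state space. The obstruction in Theorem 5 is therefore due to the PI structure.

**Proposition 8.** *For all $a,\beta,\tau>0$, the mild solutions of (1) satisfy*

$$\|(u(t),\phi(t))\|_{\rm Z}\le Ce^{-at}\|(u(0),\phi(0))\|_{\rm Z},$$

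*and the rate $a$ is exact. Moreover, some quadratic functional equivalent to $\|\cdot\|^2_{\rm Z}$ is nonincreasing along solutions.*

*Proof.* Extend $f\in L_2[0,1]$ by $f(x+1)=e^af(x)$, and put

$$
(S(t)f)(x)=\sum_{0\le j\le t/\tau}\frac{\big(B(x)-B(x-t+j\tau)\big)^j}{j!}\,f(x-t+j\tau).
$$

For $j\geq1$, the $j$th term vanishes at $t=j\tau$, and $\partial_t+\partial_x$ maps it to $b(x)$ times the previous term at time $t-\tau$. Each term satisfies the boundary condition. Hence $S$ is the fundamental solution, and

$$u(t)=S(t)u(0)+\int_0^{\min(t,\tau)}S(t-\sigma)\,b\,u(\sigma-\tau)\,d\sigma.$$

The series gives $\|S(t)\|\le\exp(a+\beta e^{a\tau})e^{-at}$, which proves the estimate. The solution $\exp(-a(t-x)+e^{a\tau}B(x))$ attains the rate.

Finally, $H(t)=\|u(t)\|^2+\int_{t-\tau}^t\|u\|^2$ satisfies $\dot H\le(1+\|b\|_\infty^2)\|u(t)\|^2$. Thus $H+(1+\|b\|_\infty^2)\int_t^\infty\|u\|^2$ is the required functional. ∎

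## IV. A Certificate above the Threshold

To build a functional from the family $p$ in (6), we first make this family smooth and its inequality strict.

**Lemma 9.** *If $a>a_n$, there is a smooth map $p:\mathbb R\to\mathcal C_n$ with*

$$p>0,\qquad p(x+1)=e^{-2a}p(x),\qquad \partial_xp+2b\cos\theta\,p<0.$$

*Proof.* Take $p$ as in (6) for an admissible $a'<a$. By (7), the polynomials $p(x)$ in the variable $\cos\theta$ have the same zeros in $[-1,1]$, with the same multiplicities. After dividing by this common factor, we may assume $p>0$.

We have $\partial_xp+2b\cos\theta\,p\le0$ in distributions. Since $b$ is uniformly continuous, the mollification $p_\delta$ of $p$ in $x$ satisfies $\partial_xp_\delta+2b\cos\theta\,p_\delta\le o(1)p_\delta$ as $\delta\to0$. So $e^{-2(a-a')x}p_\delta$ has the required properties for small $\delta$. ∎

We now apply the state stacking of [7] at each point $x$.

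*Proof of Theorem 5.1.* Let $h(x,z)=\sum_{j=0}^nh_j(x)z^j$ be the spectral factor of the family in Lemma 9. It is smooth in $x$, and $h(1,z)=e^{-a}h(0,z)$. Approximate the $h_j$ in $C^1[0,1]$ by polynomials with the same endpoint values. This preserves the strict inequality for $p=|h|^2$ and the absence of zeros in the closed disc. Put $\mathbf h=(h_0,\dots,h_n)^T$ and $P=\mathbf h\mathbf h^T$.

Let $E_0,E_1:\mathbb R^{n+2}\to\mathbb R^{n+1}$ delete the last and the first entry, respectively, and define

$$W=E_0^TP'E_0+b\,(E_0^TPE_1+E_1^TPE_0).$$

For $\zeta=(1,z,\dots,z^{n+1})^T$ and $|z|=1$, we have $\zeta^*W\zeta=\partial_xp+2b\cos\theta\,p<0$.

Fix $x$. Factoring $-\zeta^*(W+\delta I)\zeta$ for small $\delta>0$ gives a real matrix $R\succ0$ with $\zeta^*(W+R)\zeta\equiv0$. Every diagonal of $W+R$ then sums to zero. Telescoping along the diagonals gives a symmetric $Q$ with $W+R=E_1^TQE_1-E_0^TQE_0$. Thus

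$$W+E_0^TQE_0-E_1^TQE_1\prec0.\tag{9}$$

We claim that $Q\succ0$. Given $y\in\mathbb R^{n+1}$, let $\tilde y$ be the unique vector with $E_1\tilde y=y$ and $\mathbf h^TE_0\tilde y=0$. Then $\tilde y^TW\tilde y=0$ and $E_0\tilde y=Cy$ for a companion matrix $C$. The nonzero eigenvalues of $C$ are the reciprocals of the zeros of $h$, so they lie in the open unit disc. By (9), $C^TQC-Q\prec0$, and the claim follows.

The conditions (9) and $Q\succ0$ are open and convex. A partition of unity and the Weierstrass theorem therefore let us take $Q$ polynomial in $x\in[0,1]$.

Let $\tilde Y(t)=(u(t-j\tau))_{j=0}^{n+1}$ and $Y=E_0\tilde Y$. For $\eta>0$, set

$$
V(t)=\big\langle Y(t),(P+\eta I)Y(t)\big\rangle+\tau\int_0^1\big\langle Y(t-s\tau),\big(Q+\eta(1-s)I\big)Y(t-s\tau)\big\rangle\,ds.
$$

This functional is coercive. For $t\ge n\tau$ we have $Y_t=-Y_x+bE_1\tilde Y$. Integration by parts produces the boundary term $\eta(e^{-2a}-1)|Y(t,1)|^2\le0$. By (9), for small $\eta$ there is $c>0$ with

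$$\dot V\le-c\|\tilde Y(t)\|^2-\eta\int_0^1\|Y(t-s\tau)\|^2ds.$$

Hence $\dot V\le-2\alpha V$ for some $\alpha>0$. ∎

## V. No Certificate below the Threshold

We turn to the lower bound, and assume $a<a_n$ throughout this section. We will build a vector-valued solution whose correlations at each fixed point $x$ grow exponentially in time. We then show that, at high frequency, a PI functional depends on nothing else.

### A. Matching Trigonometric Moments

The first step is a dual form of Definition 4.

**Lemma 10.** *There are integers $r\ge2$ and $D$, and increasing points $x_m\notin\mathbb Z$, $m\in\mathbb Z$, with $x_{m+r}=x_m+1$, that have the following property. For every $(a',\lambda)$ near $(a,1)$ there are nonzero real polynomials $g_m$ of degree at most $D$ such that $g_{m+r}=e^{a'}g_m$ and*

$$
\operatorname{av}\big((|g_{m+1}|^2-w_m|g_m|^2)\cos l\theta\big)=0,\qquad0\le l\le n,\tag{10}
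$$

*where $w_m=\exp\big(2\lambda(B(x_{m+1})-B(x_m))\cos\theta\big)$.*

*Proof.* There is a finite set $X\subset(0,1)$, with $r=|X|\ge2$, such that (6) has no nonzero solution on $X+\mathbb Z$. Otherwise, take solutions on increasing finite sets that exhaust $\mathbb Q\cap(0,1)$, normalized by $\max_\theta p(1/2,\theta)=1$. They are bounded by (7), so a diagonal subsequence converges on $\mathbb Q\setminus\mathbb Z$. Taking right limits gives a nonzero solution on $\mathbb R$, contrary to $a<a_n$.

Enumerate $X+\mathbb Z$ as $(x_m)$. For a tuple $v=(v_1,\dots,v_r)$ of positive cosine polynomials of any degree, define a linear form on $\mathcal C_n^r$ by

$$\ell_v(p)=\sum_{m=1}^r\operatorname{av}\big(v_m(p_m-w_mp_{m+1})\big),\qquad p_{r+1}:=e^{-2a'}p_1.$$

At $(a',\lambda)=(a,1)$, the convex cone of these forms is the whole dual space. If it were not, some $p\ne0$ would satisfy $\ell_v(p)\ge0$ for all $v$. Then $p_m\ge w_mp_{m+1}$ for all $m$, contrary to the choice of $X$.

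Hence finitely many $\ell_v$ contain $0$ in the interior of their convex hull. This remains true for nearby $(a',\lambda)$, and gives a positive tuple $v$ of bounded degree with $\ell_v=0$. Extend it by $v_{m+r}=e^{2a'}v_m$, and let $g_m$ be the spectral factor of $v_m$. Then $\ell_v=0$ is exactly (10). ∎

### B. Gluing Solutions

Let $T=(n+\frac12)\tau$. Condition (10) lets us join solutions on neighboring cells $[x_m,x_{m+1})$ during the time interval $[0,T]$.

**Lemma 11.** *Let $\tau_0=\min_m(x_{m+1}-x_m)/(D+n+1)$. For every $\tau>0$ there are $\gamma>0$, a separable complex Hilbert space $\mathcal H$, and functions $\Phi_\vartheta:\mathbb R^2\to\mathcal H$, $2\pi$-periodic in $\vartheta$, with the following properties.*

*(a) $\Phi_\vartheta(t,x+1)=e^{a+i\vartheta}\Phi_\vartheta(t,x)$.*

*(b) Between consecutive points of $\{x_m\}\cup\mathbb Z$, $\Phi_\vartheta$ solves the PDE in (1). All its derivatives in $(t,x)$ are continuous in $(\vartheta,t,x)$ up to the endpoints. For $t\in[0,T]$, $\Phi_\vartheta(t,\cdot)$ is continuous on $\mathbb R$.*

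*(c) Let $x\notin\{x_m\}$, $\nu,\nu'\in\mathbb N^2$ and $h,h'\in\mathbb R$. Then the mean over $\vartheta$ of*

$$
\big\langle\partial^\nu\Phi_\vartheta(t-h,x),\,\partial^{\nu'}\Phi_\vartheta(t-h',x)\big\rangle_{\mathcal H}\tag{11}
$$

*is a constant multiple of $e^{2\gamma t}$. At integer $x$, each derivative may be taken from either side. The mean is positive if $\nu=\nu'=0$ and $h=h'$. If $\tau<\tau_0$, then (11) does not depend on $\vartheta$.*

*Proof.* Take $\gamma>0$ small, and apply Lemma 10 with $\lambda=e^{-\gamma\tau}$. Use $a'=a+2\gamma$ if $\tau\ge\tau_0$, and $a'=a+\gamma$ if $\tau<\tau_0$.

Fix a real nonzero $\psi\in C^\infty(\mathbb R)$ supported in $[0,\tau/4]$. Define $F_m(t,x)\in L_2(\mathbb R)$ by

$$
\begin{aligned}
F_m(t,x)(\sigma)&=e^{\gamma(t-x)}\sum_{j\ge0}c_{m,j}(x)\,\psi(\sigma+t-x-j\tau),\\
\sum_{j\ge0}c_{m,j}(x)z^j&=g_m(z)\,e^{\lambda(B(x)-B(x_m))z}.
\end{aligned}
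$$

Since $c_{m,j}'=\lambda b\,c_{m,j-1}$, with $c_{m,-1}=0$, each $F_m$ solves the PDE on $\mathbb R^2$. It never vanishes. Advancing $t$ by $h$ multiplies $F_m$ by $e^{\gamma h}$ and translates it in $\sigma$. So the inner products (11), formed with $F_m$, are multiples of $e^{2\gamma t}$.

Let $\Psi$ be the autocorrelation of $\psi$, which is supported in $[-\tau/4,\tau/4]$. Then

$$
\langle F_m(t,x),F_m(t',x)\rangle=e^{\gamma(t+t'-2x)}\sum_{l\in\mathbb Z}\Psi(t-t'-l\tau)\operatorname{av}\big(|g_m|^2e^{2\lambda(B(x)-B(x_m))\cos\theta}\cos l\theta\big).
$$

For $t,t'\in[0,T]$, only $|l|\le n$ contributes. Let $\mathcal E_m$ and $\mathcal E_m'$ be the closed spans of $F_m(t,x_m)$ and of $F_m(t,x_{m+1})$, respectively, over $t\in[0,T]$. By (10), there is a unitary map $J_m:\mathcal E_m'\to\mathcal E_{m+1}$ with

$$J_mF_m(t,x_{m+1})=F_{m+1}(t,x_{m+1}),\qquad t\in[0,T].$$

Let $\mathcal H=\bigoplus_{m\in\mathbb Z}L_2(\mathbb R)$, with inclusions $\iota_m$.

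*Case $\tau\ge\tau_0$.* Put $O_0=\iota_0$. For $m=-1,-2,\dots$, let $O_m$ equal $O_{m+1}J_m$ on $\mathcal E_m'$ and $\iota_m$ on its orthogonal complement. These maps are isometries. Define $F=O_mF_m$ on $[x_m,x_{m+1})$ for $m<0$, and $F=O_0F_0$ on $[x_0,\infty)$. Then $F(t,\cdot)$ is continuous for $t\in[0,T]$.

Locally uniformly in $t$, each piecewise derivative of $F$ is $O(e^{(a+\gamma)x})$ as $x\to-\infty$ and bounded as $x\to\infty$. Hence the Floquet sum

$$\Phi_\vartheta(t,x)=\sum_{j\in\mathbb Z}e^{-(a+i\vartheta)j}F(t,x+j)$$

converges geometrically with all piecewise derivatives, and satisfies (a) and (b). By Parseval's identity, the mean of (11) is

$$\sum_je^{-2aj}\big\langle\partial^\nu F(t-h,x+j),\partial^{\nu'}F(t-h',x+j)\big\rangle.$$

Each term is an inner product within a single cell, so (c) holds.

*Case $\tau<\tau_0$.* Functions in $\mathcal E_m$ are supported in $\sigma\le x_m+(D+\frac14)\tau$. Those in $\mathcal E_m'$ are supported in $\sigma\ge x_{m+1}-T$. Thus $\mathcal E_m\perp\mathcal E_m'$, and we can close the loop directly.

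Let $(Lf)(\sigma)=f(\sigma-1)$, so that $F_r(t,x+1)=e^aLF_0(t,x)$. Redefine $\iota_r:=e^{i\vartheta}\iota_0L^{-1}$. For $0\le m<r$, let $O_m$ equal $\iota_{m+1}J_m$ on $\mathcal E_m'$ and $\iota_m$ on its orthogonal complement. These are isometries because $r\ge2$.

Put $\Phi_\vartheta=O_mF_m$ on $[x_m,x_{m+1})$ for $0\le m<r$, and extend it by (a). Since $O_m=\iota_m$ on $\mathcal E_m$, the pieces agree at every $x_m$ for $t\in[0,T]$. This gives (b). The isometries cancel in (11), which gives (c). ∎

### C. PI Functionals at High Frequency

Multiplying a solution of the PDE by a $\tau$-periodic function of $t-x$ gives another solution. We use this symmetry to move $\Phi_\vartheta$ to high frequency.

*Proof of Theorem 5.2.* Suppose that $V$ is a certificate of order $n=N+d$. For positive $\omega\in(2\pi/\tau)\mathbb Z$, put

$$u_\omega(t,x)=e^{i\omega(t-x)}\Phi_\omega(t,x).$$

By (a) and (b), the real and imaginary parts of the coordinates of $u_\omega$ in an orthonormal basis of $\mathcal H$ are regular solutions on $[0,T]$. Let $V_\omega$ be the sum of $V$ over all of them. By dominated convergence, $V_\omega$ is obtained by replacing the product in (4) with $\operatorname{Re}\langle\cdot,\cdot\rangle_{\mathcal H}$. With $t_0=n\tau$ and $t_1=T$, integrating (5) gives

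$$
V_\omega(t_0)\ge V_\omega(t_1)\ge0,\qquad
(1+\tfrac\tau2)V_\omega(t_0)\ge\epsilon\int_{t_0}^{t_1}\!\!\int_0^1\|\Phi_\omega\|_{\mathcal H}^2\,dx\,dt.\tag{12}
$$

*Step 1: expansion.* We claim that, for $t\in\{t_0,t_1\}$ and $\omega\to\infty$,

$$V_\omega(t)=\sum_{l=0}^d\omega^lC_l(t,\omega)+o(1).\tag{13}$$

Here each $C_l(t,\vartheta)$ is the real part of a finite sum of integrals of expressions (11), against finite complex measures that do not depend on $t$ or $\vartheta$.

By the Leibniz rule, a term (4) is the real part of a linear combination of terms

$$
\omega^l\int_\Sigma\!\int_\Xi e^{i\omega\tau(s-s')}e^{i\omega(x-x')}K\,\big\langle\partial^\nu\Phi_\omega,\partial^{\nu'}\Phi_\omega\big\rangle,\qquad l+|\nu|+|\nu'|\le d,
$$

with the same arguments as in (4). All times that occur lie in $[(d-1)\tau,T]$. The argument for (3) shows that $\Phi_\vartheta$ and its time derivatives belong to $W^{d,\infty}[0,1]$ at these times.

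Suppose that $\Xi$ is a triangle. While $l\ge1$, integrate by parts in $x'$. Each step lowers $l$ by one and adds at most one derivative, so the regularity just noted suffices. The boundary terms lie on the diagonal $x=x'$ and on an edge $x'\in\{0,1\}$. On the edge, integrate by parts in $x$ in the same way.

The triangle and edge integrals that remain have $l=0$, so they tend to zero by the Riemann–Lebesgue lemma. This holds uniformly in $\vartheta$, since the amplitudes form a compact subset of $L_1$. We are left with integrals over $x=x'$ and with values at corners $x,x'\in\{0,1\}$. By (a),

$$e^{-i\omega}\partial^\nu\Phi_\omega(\cdot,1^-)=e^a\,\partial^\nu\Phi_\omega(\cdot,0^-).$$

So each corner value, including its factor $e^{i\omega(x-x')}$, has the form (11) at $x=0$.

Treat $(s,s')$ in the same way. When $l\ge1$, the amplitude is smooth in these variables. The factor $e^{i\omega\tau(s-s')}$ equals one on the diagonal and at the corners. This proves (13). If $d=0$, no integration by parts is used, and integrability of $K$ is enough.

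*Step 2: contradiction.* The functions $C_l(t,\cdot)$ are continuous and $2\pi$-periodic. By (c), their means satisfy

$$\bar C_l(t_1)=e^{\gamma\tau}\bar C_l(t_0).\tag{14}$$

If $\tau$ is irrational, every $\vartheta$ is a limit point of the frequencies $\omega$ modulo $2\pi$. If $\tau<\tau_0$, neither $C_l$ nor the integral in (12) depends on $\vartheta$. In both cases, (12) and (c) show that $V_\omega(t_0)$ does not tend to zero.

There is therefore a largest $l$ for which $C_l(t_0,\cdot)$ and $C_l(t_1,\cdot)$ are not both identically zero. Dividing (12) by $\omega^l$ and passing to limits gives

$$C_l(t_0,\vartheta)\ge C_l(t_1,\vartheta)\ge0\qquad\text{for all }\vartheta.$$

Hence $\bar C_l(t_0)>0$ and $\bar C_l(t_0)\ge\bar C_l(t_1)$, contrary to (14).

*Step 3: all delays when $n=0$.* Now $T=\tau/2$. Choose a smooth real function $\chi(t)$ equal to $1$ on $[-\tau,-\tau/2]$ and to $0$ for $t\ge0$. For any real $\omega$, take $\varphi\in[0,2\pi)$ congruent to $\omega\tau$. Then $e^{i\varphi\chi(t)}u_\omega$ solves (1) on $[0,T]$.

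By the Riemann–Lebesgue lemma, applied uniformly in $(\vartheta,\varphi)$, only the terms with $s=s'$ and $x=x'$ survive as $\omega\to\infty$. The new factor cancels in those terms. So (12) and (13) hold along all real frequencies, and Step 2 applies for every $\tau$. ∎

## VI. The Size of the Threshold

It remains to prove Theorem 6. For $n=0$, condition (6) says that both functions $pe^{\pm2B}$ are nonincreasing. This forces $p(1)\le e^{-4\beta}p(0)$, with equality for $p=\exp(-2\int_0^x|b|)$. Hence $a_0=2\beta$. Positivity of every $a_n$ follows from monotonicity and part 1.

Both upper bounds rest on the following observation.

**Lemma 12.** *Let $y\mapsto p_y\in\mathcal C_n$ be positive and $C^1$ on $I=[-\beta/2,\beta/2]$. Suppose that $|\partial_yp_y+2\cos\theta\,p_y|\le2\eta(y)p_y$ with $\eta$ continuous. Then $a_n\le2\int_I\eta$.*

*Proof.* The family $p(x)=p_{B(x)}\exp\big(-2\int_0^x\eta(B)|b|\big)$ satisfies (6) with $a=2\int_I\eta$. ∎

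### A. Large Order

In this subsection $\beta$ is fixed, and constants may depend on it. We use the Chebyshev polynomials of the second kind,

$$U_n(y)=\sum_k(-1)^k\binom{n-k}{k}(2y)^{n-2k}.$$

On $[-1,1]$, they satisfy $\int|U_n|=2$ and have a primitive bounded by $1/(n+1)$. Also, $\operatorname{sgn}U_n$ is orthogonal to all polynomials of degree less than $n$.

*Proof of Theorem 6.1, lower bound.* Let $M$ be the $n$-fold integral from $-\infty$ of $(-1)^n\operatorname{sgn}U_n(2y/\beta)\mathbf 1_I(y)$. This is the perfect B-spline [10]. By orthogonality, $M$ vanishes outside $I$. It is even, and integration by parts gives $\int M=A_n/2$.

Moreover, $M\ge0$. Indeed, it is positive near the left end of $I$. An interior zero would, by Rolle's theorem, give $n+2$ zeros of $M^{(n-1)}$ in $I$, although this function has only $n+1$ strictly monotone pieces.

Taylor's formula at the nearer endpoint gives $\|M\|_\infty\le(\beta/2)^n/n!\le\delta^n$, where $\delta=e\beta/(2n)$. Kolmogorov's inequality on $\mathbb R$ [11] states that

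$$\|M^{(j)}\|_\infty\le\tfrac\pi2\|M\|_\infty^{1-j/n}\|M^{(n)}\|_\infty^{j/n}.$$

Hence $\|M^{(j)}\|_\infty\le\frac\pi2\delta^{n-j}$.

Define $M_0=0$, $M_1=M$ and $M_{j+1}=M_j'-M_{j-1}$. Then $M_{j+1}=\sum_k(-1)^k\binom{j-k}{k}M^{(j-2k)}$. Since $\binom{j-k}{k}\le n^k/k!$ for $j\le n$, and $n\delta^2=O(1/n)$, we obtain

$$\sum_{j=1}^n\|M_j\|_\infty=O(1/n),\qquad\|M_{n+1}\|_\infty\le1+O(1/n).\tag{15}$$

Now let $a>a_n$, take $p$ from Lemma 9, and put $f=-\partial_xp-2b\cos\theta\,p$. This is a positive element of $\mathcal C_{n+1}$. The coefficients $p_j=\operatorname{av}(p\cos j\theta)$ and $f_j=\operatorname{av}(f\cos j\theta)$ satisfy $f_j=-p_j'-b(p_{j-1}+p_{j+1})$, with $p_j=0$ for $j>n$. Therefore

$$\sum_{j=1}^{n+1}M_j(B)f_j=-bM(B)p_0-\frac{d}{dx}\sum_{j=1}^nM_j(B)p_j.$$

The last sum vanishes at $x=0,\frac12,1$. Integrating over each half of $[0,1]$ gives

$$\int_0^1|b|M(B)p_0\,dx\le\sum_{j=1}^{n+1}\|M_j\|_\infty\int_0^1|f_j|\,dx.\tag{16}$$

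Put $\bar q=\operatorname{av}q(1,\cdot)>0$. Since $p(x,\theta)\ge q(1,\theta)e^{-2B(x)\cos\theta}$ on $[0,1]$, the left side of (16) is at least

$$\operatorname{av}\Big(q(1,\theta)\,2\!\int M(y)\cosh(2y\cos\theta)\,dy\Big)\ge A_n\bar q.$$

For the right side, let $J(x)=\operatorname{av}(fe^{2B\cos\theta})=-\operatorname{av}(\partial_xq)$. Then $\int_0^1J=(e^{2a}-1)\bar q$ and $|f_j|\le e^\beta J$.

The top coefficient obeys a better bound. Let $g=\sum_jg_jz^j$ be the spectral factor of $f$, so that $f_{n+1}=g_0g_{n+1}$. With $\varphi=(n+1)\theta+2B\sin\theta$, we have

$$g_0\pm g_{n+1}=\operatorname{av}\big(g\,e^{Bz}(1\pm e^{-i\varphi})\big).$$

Integration by parts gives $|\operatorname{av}(e^{i\varphi})|\le\beta/(n+1)$. By Cauchy–Schwarz,

$$4|f_{n+1}|\le(|g_0|+|g_{n+1}|)^2\le2\Big(1+\frac\beta{n+1}\Big)J.$$

Combining this with (15) and (16) yields $A_n\le(\frac12+O(1/n))(e^{2a}-1)$. Letting $a\downarrow a_n$ gives $a_n\ge(1-O(1/n))A_n$. ∎

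For the upper bound, we use a truncated form of the Schur flow. That flow describes orthogonal polynomials on the circle when the weight is multiplied by $e^{2y\cos\theta}$ [12].

*Proof of Theorem 6.1, upper bound.* Put

$$G(z)=\sum_{0\le k\le n/2}(-1)^k\frac{(n-k)!}{n!\,k!}\Big(\frac{\beta z}{4}\Big)^{2k}.$$

On the closed disc, $|G-1|\le e^{\beta^2/(8n)}-1$, which is less than one for large $n$. The coefficient of $z^n$ in $G(z)e^{-yz}$ is

$$\varpi(y)=\frac{(-\beta/4)^n}{n!}U_n(2y/\beta).$$

Thus $\int_I|\varpi|=A_n/2$, and $\int_0^y\varpi=O(A_n/n)$ on $I$.

For a real polynomial $h=1+h_1z+\dots+h_nz^n$, write $h^*(z)=z^nh(1/z)$. Solve

$$\partial_yh=-zh+h_nzh^*,\qquad h(0,z)=G(z).\tag{17}$$

The terms in $z^{n+1}$ cancel, so this is an ODE for $h_1,\dots,h_n$. On the unit circle $|h^*|=|h|$, and so $|\partial_yh|\le(1+|h_n|)|h|$. Hence $h$ never vanishes on the circle, and no zero enters the closed disc. It follows that $|h_n|\le1$. The solution therefore exists on $I$, with $h$ and $\partial_yh$ bounded on the circle uniformly in $n$.

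Lemma 12 applies to $p_y=|h|^2$ with $\eta=|h_n|$, so $a_n\le2\int_I|h_n|$. Variation of constants in (17) gives

$$h_n(y)=\varpi(y)+\int_0^y\kappa(y,y')h_n(y')\,dy',$$

where $\kappa$ is the coefficient of $z^{n-1}$ in $h^*(y',z)e^{(y'-y)z}$. Cauchy's estimate bounds $\kappa$ and $\partial_{y'}\kappa$ uniformly in $n$. Integration by parts then gives $\int_0^y\kappa\varpi\,dy'=O(A_n/n)$. By Grönwall's inequality, $h_n-\varpi=O(A_n/n)$ on $I$. Hence $a_n\le(1+O(1/n))A_n$. ∎

### B. Large Coefficients

We next let $\beta$ grow. The lower bound comes from limiting what each zero of a spectral factor can contribute.

*Proof of Theorem 6.2.* Let $a>a_n$ and take $p$ from Lemma 9. By (7),

$$0\le\log p(0,\theta)-\log p(\tfrac12,\theta)-2\beta\cos\theta\le2a.\tag{18}$$

We test this against

$$\chi(\theta)=\operatorname{Re}\frac{\rho z}{1+\rho^2z^2}=\sum_{l\ge0}(-1)^l\rho^{2l+1}\cos(2l+1)\theta.$$

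This function has the sign of $\cos\theta$. Integrating the series shows that its positive and negative parts both have mean $\pi^{-1}\operatorname{artanh}\rho$. Also, $\operatorname{av}(2\beta\chi\cos\theta)=\rho\beta$.

For $|w|<1$, the Fourier series of the logarithm gives

$$\operatorname{av}\big(\chi\log|1-wz|^2\big)=-\operatorname{Re}\arctan(\rho w)\in[-\pi/4,\pi/4].$$

By spectral factorization, $|\operatorname{av}(\chi\log p(x,\cdot))|\le\pi n/4$ for every $x$. Multiplying (18) by $\chi$, averaging, and letting $a\downarrow a_n$ proves (8). ∎

The matching construction places zeros according to a density. This is a standard device in approximation with varying weights [13].

*Proof of Theorem 6.3.* Fix $\lambda\in(1/c,\pi/2)$. For large $n\ge c\beta$ we have $\beta+1\le\lambda n$. Since $\operatorname{av}(\lambda|\cos\theta|)<1$, there is a cosine polynomial

$$\Lambda(\theta)=1+\sum_{k\ge1}\Lambda_k\cos k\theta>\lambda|\cos\theta|.$$

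For $|y|\le\lambda n/2$, define

$$E(z)=\exp\Big(-yz-\frac n2\sum_k\frac{\Lambda_k}{k}z^k\Big),\qquad R(z)=z^n\frac{E(1/z)}{E(z)}=\xi(z)^n,$$

where

$$\xi(z)=z\exp\Big(\frac yn(z-z^{-1})+\sum_k\frac{\Lambda_k}{2k}(z^k-z^{-k})\Big).$$

On the unit circle, $|\xi|=1$, and $\arg\xi$ has derivative $\Lambda+(2y/n)\cos\theta$. This is bounded below by a positive constant. The Cauchy–Riemann equations and compactness in $y/n$ give $\rho,\kappa\in(0,1)$, depending only on $c$, such that $|\xi|<1$ for $\rho\le|z|<1$ and $|\xi|\le\kappa$ for $|z|=\rho$.

Since $\xi(1/z)=1/\xi(z)$, each of the functions $1\pm R$ has exactly $n$ zeros in the annulus $\rho\le|z|\le1/\rho$. They are simple and lie on the unit circle. Let $\Pi_\pm$ be the real polynomials of degree $n$ with these zeros and with $\Pi_\pm(0)=1$.

For either sign, $v=\log|E(1\pm R)/\Pi_\pm|$ is harmonic in the annulus and invariant under $z\mapsto1/\bar z$. Thus

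$$v(re^{i\theta})=v_0+\sum_{k\ne0}v_k\big(r^{|k|}+r^{-|k|}\big)e^{ik\theta}.$$

For $\rho\le|z|<1$, we have $v-\operatorname{Re}\log(1\pm R)=\log|E/\Pi_\pm|$. The right side is harmonic in the unit disc and vanishes at the origin. So $v_0$ and the coefficients of $r^{-|k|}$ come from the Laurent coefficients of $\log(1\pm R)$ of nonpositive index. Cauchy's estimate on $|z|=\rho$ gives $v_k=O(\kappa^n\rho^{|k|})$. Hence $v=O(\kappa^n)$ on the unit circle.

There we also have $|1+R|^2+|1-R|^2=4$. It follows that

$$\hat p_y:=\tfrac14\big(|\Pi_+|^2+|\Pi_-|^2\big)=\big(1+O(\kappa^n)\big)|E|^2.$$

The map $y\mapsto\hat p_y\in\mathcal C_n$ is continuous, and $|E|^2$ is $e^{-2y\cos\theta}$ times a factor independent of $y$. For $y\in I$, put $p_y=\int_{y-1/2}^{y+1/2}\hat p_{y'}\,dy'$. Then

$$\partial_yp_y+2\cos\theta\,p_y=\hat p_{y+1/2}-\hat p_{y-1/2}+2\cos\theta\,p_y=O(\kappa^n)\,p_y,$$

because the contributions of $|E|^2$ cancel exactly. Lemma 12 gives $a_n=O(n\kappa^n)$, which proves the claim. ∎

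## VII. Examples

We now apply the results to the published tests.

### A. The Original LPI

Since $b(0)=b(1)=0$, classical solutions of (1) also satisfy $u_x(t,0)=e^{-a}u_x(t,1)$. With this second boundary condition, (1) belongs to the main class of [1], with $A=[0\ \ {-1}\ \ 0]$ and $A_d=[b\ \ 0\ \ 0]$. The boundary matrix that [1] requires to be invertible has determinant $(1-e^{-a})^2$.

A solution of (2) with $\alpha\ge0$ gives a coercive functional of order zero, with $\dot V\le0$ at every state in the range of $\mathcal T$. This inequality is continuous in $(u,\phi_s)\in H^1\times L_2$. In that norm, the range of $\mathcal T$ is dense among states with $u(0)=e^{-a}u(1)$ and $\phi(0)=u$. So the inequality holds along all regular solutions, and $V$ is a certificate. Conversely, the computation in Section IV for $n=0$ is valid at every such state.

Hence, for every $\tau>0$, **the LPI (2) is feasible if $\|b\|_{L_1}<a$, and infeasible if $\|b\|_{L_1}>a$**, even with $\alpha=0$ and arbitrary square-integrable kernels. For instance,

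$$u_t=-u_x+32x(1-x)(1-2x)\,u(t-\tau),\qquad u(t,0)=e^{-1}u(t,1),$$

decays like $e^{-t}$ for every delay and fails the test for every positive delay.

### B. Functionals of the Fundamental State

The conditions in [4] use either $\langle\mathcal Tw,\mathcal P\mathcal Tw\rangle$ or $\langle w,\mathcal Q\mathcal Tw\rangle$. Applied to the PIE of [1] with polynomial kernels, these have orders $0$ and $3$. An arbitrary form $\langle w,\mathcal Pw\rangle$ with polynomial kernels has order $6$.

By (3), regular solutions solve the PIE for $t\ge3\tau$. Together with the density argument above, this shows that the Lyapunov, exponential and finite-energy conditions of [4] all imply (5).

Take $a=1$ and $\beta=12$. Inequality (8) with $n=6$ and $\rho=0.95$ gives $a_6>1.6$. So all these functionals fail, at every degree, for every irrational delay and every sufficiently small delay.

### C. Certified Decay Rates

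Let $0\le\alpha<a$. The substitution $u=e^{-\alpha(t-x)}\tilde u$ replaces $(a,\beta)$ by $(a-\alpha,\beta e^{\alpha\tau})$. It turns $e^{2\alpha t}V$ into a PI functional of $\tilde u$ of the same order. Hence a functional of order $n$ with $V\ge\epsilon\|u\|^2$ and $\dot V\le-2\alpha V$ exists if

$$\alpha+a_n(\beta e^{\alpha\tau})<a.$$

Under the reverse strict inequality, none exists if $\tau$ is irrational or $n=0$. At order zero, the dividing line is $\alpha+e^{\alpha\tau}\|b\|_{L_1}=a$.

## VIII. Conclusion

We have shown that no fixed amount of memory and differentiation makes PI stability tests with polynomial kernels complete for PDEs with delay. For the stable family (1) and irrational or sufficiently small delays, functionals of order $n$ succeed above the threshold $a_n$ and fail below it. For a fixed decay rate, certifying an interval of delays requires an order asymptotic to $\|b\|_{L_1}/\pi$. Stacking past states and using polynomial multipliers attains this order.

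We have not treated the endpoint $a=a_n$, rational delays $\tau\ge\tau_0$ when $n\ge1$, or nonsmooth kernels when $d\ge1$. The lower bound relies on high-frequency waves whose damping stays bounded, so it does not apply to parabolic equations.

## References

[1] D. S. Jagt and M. M. Peet, "Representation of PDE systems with delay and stability analysis using convex optimization – extended version," arXiv:2211.05326.

[2] E. Fridman and Y. Orlov, "Exponential stability of linear distributed parameter systems with time-varying delays," *Automatica*, vol. 45, 2009.

[3] D. S. Jagt and M. M. Peet, "A state-space representation of linear multivariate PDEs and stability analysis using SDP," arXiv:2508.14840.

[4] M. M. Peet, "Hierarchical stability and Lyapunov conditions for linear PDEs," arXiv:2603.17536.

[5] M. M. Peet and P.-A. Bliman, "On the conservatism of the sum-of-squares method for analysis of time-delayed systems," *Automatica*, vol. 47, 2011.

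[6] M. Bajodek, A. Seuret, and F. Gouaisbaut, "On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation," arXiv:2207.08423.

[7] P.-A. Bliman, "Lyapunov equation for the stability of linear delay systems of retarded and neutral type," *IEEE Trans. Automat. Control*, vol. 47, 2002.

[8] G. Bastin and J.-M. Coron, "On boundary feedback stabilization of non-uniform linear 2×2 hyperbolic systems over a bounded interval," *Systems Control Lett.*, vol. 60, 2011.

[9] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, vol. 259, 2001.

[10] I. J. Schoenberg, "The perfect B-splines and a time-optimal control problem," *Israel J. Math.*, vol. 10, 1971.

[11] A. N. Kolmogorov, "On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval," *Amer. Math. Soc. Transl.*, no. 4, 1949.

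[12] L. Golinskii, "Schur flows and orthogonal polynomials on the unit circle," arXiv:math/0511269.

[13] V. Totik, *Weighted Approximation with Varying Weight*, Lecture Notes in Mathematics 1569, Springer, 1994.
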